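# A Short Proof of the Almost Sure Small-Stepsize Limit of Adaptive Filters with Convex Cost Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sharma, Sethares, and Bucklew showed that, as the stepsize tends to zero, a stochastic gradient adaptive filter almost surely follows a deterministic trajectory on finite intervals of rescaled time, and that this trajectory converges to the optimum from any starting point. Their setting is a stationary ergodic input, independent symmetric noise, and an odd nondecreasing error nonlinearity, subject to moment, smoothness, and nondegeneracy conditions. This paper gives a short, self-contained proof of that theorem with no added assumptions. Monotonicity reduces the problem to the ergodic theorem at fixed parameter values, so jumps in the nonlinearity need no special treatment. The same comparison lemma covers momentum and leakage. Together with the martingale central limit theorem, it also gives the Gaussian fluctuations of a filter started at the optimum. One further estimate extends the Gaussian limit of the basic algorithm to any starting point, over a stated range of times.**

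## I. Introduction

An adaptive filter adjusts a weight vector $\hat W_k\in\mathbb R^d$ so that its response to an input $X_k$ approximates a desired signal $D_k$. Let $e_k=D_k-\hat W_k^\top X_k$ be the error. A gradient step of size $\mu>0$ on a cost $J(e_k)$ gives

$$\hat W_{k+1}=\hat W_k+\mu f(e_k)X_k,\qquad f=J'. \tag{1}$$

The quadratic cost gives the least mean square (LMS) algorithm. The absolute value gives signed error LMS, whose nonlinearity $f=\operatorname{sgn}$ is discontinuous. Two common modifications are leaky LMS,

$$\hat W_{k+1}=(1-\lambda\mu)\hat W_k+\mu e_kX_k,\qquad \lambda>0, \tag{2}$$

and the momentum algorithm,

$$\hat W_{k+1}=\hat W_k+\mu f(e_k)X_k+\alpha(\hat W_k-\hat W_{k-1}),\qquad |\alpha|<1. \tag{3}$$

The main theorem of Sharma, Sethares, and Bucklew [1, (11)] says that, with probability one (w.p. 1), the iterates of (1) follow a globally stable ordinary differential equation (ODE) as $\mu\to0$. Their proof verifies almost everywhere continuity of the update, applies a general limit theorem of Bucklew, Kurtz, and Sethares [2] to a stopped process, and then removes the stopping. The passage to the limit is therefore carried out in [2]. Momentum requires a separate limit theorem [3].

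The usual elementary route to such a result is averaging with Gronwall's inequality [4], [5]. It needs a locally Lipschitz update, which excludes the sign algorithms. Weak convergence methods [6] admit discontinuities but give convergence in probability. So does the analysis of random monotone operators by Bianchi, Hachem, and Salim [7], which assumes independent data.

The proof given here runs a second recursion on the same data, evaluating every gradient on a fixed step function close to the ODE solution. This recursion has no feedback, so the ergodic theorem determines its limit. Because $f$ is nondecreasing, expanding one square shows that the true recursion stays close to it. The argument uses no martingales, no compactness of trajectories, no Gronwall inequality, and no continuity of the random update.

Several of the ingredients are known. The closest precedent is deterministic averaging of differential inclusions under one-sided conditions [8], [9]. Step function approximation is classical in averaging [10]. Auxiliary sequences that absorb the noise appear in [11], and are combined with an induction for boundedness in [12]. Pollard [13] uses convexity in a similar spirit to reduce the asymptotics of least absolute deviation estimators to pointwise limits. Gaussian limits for constant stepsizes also have a long history [2], [14]; recent work treats contractive recursions with Markov noise [15] and LMS with dependent data [16]. The contribution here is a pathwise lemma that combines these ideas and replaces the general limit theorems used in [1].

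Section II states the results, Section III gives examples, and Section IV is a summary. Appendix I contains the entire proof of the main theorem. Appendices II and III treat the Gaussian limit and the two modified algorithms.

## II. Analysis

Suppose $D_k=W^{*\top}X_k+U_{k+1}$, and put $W_k=W^*-\hat W_k$. The dependence of $W_k$ on $\mu$ is suppressed. Then (1) becomes

$$W_{k+1}=W_k-\mu H_k(W_k),\qquad H_k(w)=f(w^\top X_k+U_{k+1})X_k. \tag{4}$$

The assumptions are as follows.

- A1) $f:\mathbb R\to\mathbb R$ is nondecreasing, and $f(-z)=-f(z)$ for $z\ne0$.
- A2) $\{X_k\}$ is stationary and ergodic, and $R=E[X_0X_0^\top]$ is positive definite.
- A3) The $U_k$ are independent and identically distributed (i.i.d.) with a symmetric density $h_U$, and are independent of $\{X_k\}$.
- A4) $g(z)=E[f(z+U_1)]$ is continuously differentiable, $g'(0)>0$, and $|g'(z)|\le L_1|z|^q+L_2$ for some $q,L_1,L_2\ge0$.
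- A5) $E\|X_0\|^{q+2}<\infty$, and $E[M_0(K)^2]<\infty$ for every $K$, where $M_k(K)=\sup_{\|w\|\le K}\|H_k(w)\|$.

These follow from the assumptions of [1]. In particular, the input density assumed there makes $R$ positive definite. Condition (10) of [1] is not needed.

Call a map $F:\mathbb R^d\to\mathbb R^d$ *monotone* if $(w-v)^\top(F(w)-F(v))\ge0$ for all $w,v$. Every $H_k$ is monotone. Indeed, with $r=w^\top X_k+U_{k+1}$ and $s=v^\top X_k+U_{k+1}$,

$$(w-v)^\top\big(H_k(w)-H_k(v)\big)=(r-s)\big(f(r)-f(s)\big)\ge0. \tag{5}$$

The function $g$ is nondecreasing, with $g(0)=0$ and $g'(0)>0$. Hence $g(y)/y$ extends to a positive continuous function on $\mathbb R$, and

$$\theta(z)=\inf_{0<|y|\le z}\frac{g(y)}{y}>0\qquad\text{for all }z>0.$$

Let $\lambda_1$ and $\lambda_d$ be the smallest and largest eigenvalues of $R$. Let $\hat H(w)=E[H_0(w)]=E[g(w^\top X_0)X_0]$. The following is the main theorem of [1], together with its rate bounds.

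*Theorem 1:* Assume A1–A5 and fix $W_0\in\mathbb R^d$.

a) The ODE

$$\dot W(t)=-\hat H(W(t)),\qquad W(0)=W_0, \tag{6}$$

has a unique solution on $[0,\infty)$, and $W(t)\to0$. If $W_0\ne0$, then $\|W(t)\|$ is strictly decreasing.

b) W.p. 1, for every $T>0$,

$$\lim_{\mu\to0}\ \max_{0\le k\le[T/\mu]}\|W_k-W(k\mu)\|=0. \tag{7}$$

c) If $|g(z)|\le L^*|z|$ for all $z$, then

$$\|W(t)\|\ge\|W_0\|e^{-L^*\lambda_dt}. \tag{8}$$

If $|g(z)|\ge L_*|z|$ for all $z$, with $L_*>0$, then $\|W(t)\|\le\|W_0\|e^{-L_*\lambda_1t}$. If $\|X_0\|\le B_x$ w.p. 1 and $\|W(t_B)\|=B>0$, then

$$\|W(t)\|\le Be^{-\theta(BB_x)\lambda_1(t-t_B)},\qquad t\ge t_B. \tag{9}$$

In particular, given $\epsilon>0$, choose $T$ with $\|W(T)\|<\epsilon/2$, and take any $T'>T$. Then w.p. 1, for all sufficiently small $\mu$, the error satisfies $\|W_k\|<\epsilon$ throughout $T\le k\mu\le T'$.

Next consider the fluctuations about the optimum. Put

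$$a=g'(0),\qquad \sigma^2=E[f(U_1)^2],\qquad \Sigma=\frac{\sigma^2}{2a}I. \tag{10}$$

It is stated in [1, (12)], with the details omitted, that $W_k$ is asymptotically Gaussian with covariance $\mu\Sigma$ for small $\mu$ and large $k$. The next theorem gives two precise forms of this statement.

*Theorem 2:* Assume A1–A5.

a) If $W_0=0$, then $W_{[t/\mu]}/\sqrt\mu$ converges in law, as a process on each $[0,T]$, to an Ornstein–Uhlenbeck process. The law of this process at time $t$ is $\mathcal N(0,(I-e^{-2aRt})\Sigma)$, which tends to $\mathcal N(0,\Sigma)$ as $t\to\infty$.

b) For any fixed $W_0$, the vector $W_n/\sqrt\mu$ converges in law to $\mathcal N(0,\Sigma)$ whenever $\mu\to0$ and $n=n(\mu)$ satisfies

$$\frac{n\mu}{\log(1/\mu)}\to\infty,\qquad n\mu^2\to0. \tag{11}$$

Nothing is claimed for $k\to\infty$ at a fixed stepsize. The assumptions admit the least mean fourth algorithm with Gaussian input, which can diverge in that regime [17].

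For the momentum algorithm (3), assume A1–A5 and $W_{-1}=W_0$. Then w.p. 1, for every $T>0$,

$$\lim_{\mu\to0}\ \max_{0\le k\le[T/\mu]}\Big\|W_k-W\Big(\frac{k\mu}{1-\alpha}\Big)\Big\|=0. \tag{12}$$

The rate bounds therefore carry over by a change of time. If $W_0=0$, there is again an Ornstein–Uhlenbeck limit as in Theorem 2a), and its covariance tends as $t\to\infty$ to

$$\Sigma/(1-\alpha). \tag{13}$$

This is the known equivalence between momentum and a rescaled stepsize [1], [3], [18].

For leaky LMS (2), assume A2, and let $\{U_k\}$ be i.i.d. and independent of the input, with mean zero and finite variance. Measure the error as $W_k=W_\lambda^*-\hat W_k$, where $W_\lambda^*=(R+\lambda I)^{-1}RW^*$. Then (7) holds w.p. 1 with

$$W(t)=e^{-(R+\lambda I)t}W_0. \tag{14}$$

The driving noise in this case is

$$\eta_k=U_{k+1}X_k+X_kX_k^\top(W^*-W_\lambda^*)-\lambda W_\lambda^*.$$

As in [1], a Gaussian limit requires an extra hypothesis. Suppose $W_0=0$ and $\sqrt\mu\sum_{k<[t/\mu]}\eta_k$ converges in law to a Brownian motion with covariance $R_B$. Then $W_{[t/\mu]}/\sqrt\mu$ has an Ornstein–Uhlenbeck limit whose covariance tends to

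$$\int_0^\infty e^{-(R+\lambda I)s}R_B\,e^{-(R+\lambda I)s}\,ds. \tag{15}$$

## III. Applications

The four examples of [1] are recovered as follows. Assume A2 and A3, with $h_U$ bounded and continuous. In each case the listed conditions give A4 and A5, so both theorems apply.

### A. Signed Error Algorithm

For $f=\operatorname{sgn}$, one has $g'=2h_U$. If $h_U(0)>0$, the assumptions hold with $q=0$, and $\Sigma=I/(4h_U(0))$.

### B. Dual Sign Algorithm

Let $f(z)=l_1\operatorname{sgn}z$ for $|z|<m$ and $f(z)=l_2\operatorname{sgn}z$ otherwise, where $0<l_1<l_2$ and $m>0$. Both $f$ and $g'$ are bounded, and

$$a=2l_1h_U(0)+2(l_2-l_1)h_U(m).$$

It suffices that this number be positive.

### C. Dead Zone

Let $f(z)=\operatorname{sgn}(z)\max(|z|-c,0)$ with $c>0$. Then $g'(z)=P(|z+U_1|>c)$. It suffices that $a=P(|U_1|>c)>0$ and that $E\|X_0\|^4$ and $E[U_1^2]$ be finite.

### D. Cubic Nonlinearity

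For $f(z)=z^3$, assume that $E\|X_0\|^8$ and $E[U_1^6]$ are finite. Then $g(z)=z^3+3E[U_1^2]z$, and $\Sigma=E[U_1^6]\,I/(6E[U_1^2])$.

## IV. Summary

A convex cost makes each update monotone in the weights. For monotone updates, averaging at fixed parameter values is enough to control the whole recursion on a finite interval of rescaled time. This proves the almost sure theorem of [1] directly from the ergodic theorem. The same lemma handles momentum, leakage, and the linearization at scale $\sqrt\mu$.

The method depends on monotonicity. It does not cover general nonmonotone updates, such as the signed regressor algorithm, for which the broader theory of [2] is available.

## Appendix I

This appendix proves Theorem 1. Besides the existence and uniqueness theorem for locally Lipschitz ODEs, it uses two standard facts [19]:

- Sample means of an integrable stationary ergodic sequence converge w.p. 1 to its expectation (the ergodic theorem).
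- A stationary ergodic sequence and an independent i.i.d. sequence are jointly stationary and ergodic.

Fix $T>0$ and write $N=[T/\mu]$. Quantities with a discrete time index may depend on $\mu$, and $\mu$ may tend to zero continuously or along a sequence. Say that $\xi_k$ *averages to* $\xi$ if

$$\max_{n\le N}\Big\|\mu\sum_{k<n}(\xi_k-\xi)\Big\|\to0. \tag{16}$$

By subtraction, the same then holds uniformly for sums over blocks of consecutive indices. In particular, $\mu\max_{k<N}\|\xi_k\|\to0$.

The following lemma is deterministic. For Theorem 1, both $b_n$ and $b(t)$ will equal $W_0$.

*Lemma:* Let the maps $F_k$ be monotone. Let $F:\mathbb R^d\to\mathbb R^d$ and $b,w:[0,T]\to\mathbb R^d$ be continuous, and suppose

$$w_n=b_n-\mu\sum_{k<n}F_k(w_k),\qquad w(t)=b(t)-\int_0^tF(w(s))\,ds. \tag{17}$$

Assume that

1. $F_k(v)$ averages to $F(v)$ for each $v\in\mathbb Q^d$;
2. for each positive integer $K$, there are numbers $m_k\ge\sup_{\|v\|\le K}\|F_k(v)\|$ that average to a finite limit;
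3. $\max_{n\le N}\|b_n-b(n\mu)\|\to0$.

Then $\max_{n\le N}\|w_n-w(n\mu)\|\to0$.

*Proof:* Fix an integer $K\ge1+\max_t\|w(t)\|$. By condition 2, there is a constant $C$ with $\mu\sum_{k<N}m_k\le C$ for small $\mu$. Take any $\epsilon>0$ with $\sqrt{12C\epsilon}+3\epsilon\le1$.

Choose a step function $v:[0,T]\to\mathbb Q^d$, with finitely many steps, such that for all $t$

$$\|v(t)-w(t)\|\le\epsilon,\qquad \Big\|b(t)-\int_0^tF(v(s))\,ds-v(t)\Big\|\le\epsilon.$$

Any sufficiently close uniform approximation of $w$ will do, by (17) and the continuity of $F$. Put $v_k=v(k\mu)$ and

$$y_n=b_n-\mu\sum_{k<n}F_k(v_k).$$

Condition 1, applied on each step of $v$, shows that $\mu\sum_{k<n}F_k(v_k)-\int_0^{n\mu}F(v(s))\,ds\to0$ uniformly in $n\le N$. Together with conditions 2 and 3, this gives, for all small $\mu$,

$$\|y_k-v_k\|\le2\epsilon\quad(k\le N),\qquad \mu m_k\le\epsilon\quad(k<N). \tag{18}$$

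Let $z_k=w_k-y_k$ and $\Delta_k=F_k(w_k)-F_k(v_k)$, so that $z_0=0$ and $z_{k+1}=z_k-\mu\Delta_k$. By monotonicity,

$$z_k^\top\Delta_k=(w_k-v_k)^\top\Delta_k+(v_k-y_k)^\top\Delta_k\ge-2\epsilon\|\Delta_k\|.$$

If $k<N$ and $\|w_k\|\le K$, then $\|\Delta_k\|\le2m_k$, and therefore

$$\|z_{k+1}\|^2\le\|z_k\|^2+8\epsilon\mu m_k+4\mu^2m_k^2\le\|z_k\|^2+12\epsilon\mu m_k. \tag{19}$$

Suppose $n\le N$ and $\|w_k\|\le K$ for all $k<n$. Summing (19) gives

$$\|w_n-w(n\mu)\|\le\|z_n\|+\|y_n-v_n\|+\|v_n-w(n\mu)\|\le\sqrt{12C\epsilon}+3\epsilon. \tag{20}$$

The right side is at most 1, so $\|w_n\|\le K$ as well. By induction, (20) holds for all $n\le N$. Since $\epsilon$ can be taken arbitrarily small, the lemma follows. ∎

*Proof of Theorem 1:* a) By A4 and A5, $\hat H$ is Lipschitz on the ball of radius $K$, with constant $L_1K^qE\|X_0\|^{q+2}+L_2E\|X_0\|^2$. So (6) has a unique local solution, and

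$$\frac{d}{dt}\|W(t)\|^2=-2G(W(t)),\qquad G(w)=E[g(w^\top X_0)\,w^\top X_0]. \tag{21}$$

The function $G(w)=w^\top\hat H(w)$ is continuous. It is positive for $w\ne0$, because $zg(z)>0$ for $z\ne0$ and $R$ is positive definite. Thus the solution stays bounded and exists for all time.

If $W_0\ne0$, uniqueness prevents the solution from reaching the equilibrium $0$, so its norm strictly decreases. If the norm had a limit $r>0$, then $G(W(t))$ would be at least the positive minimum of $G$ on $\{r\le\|w\|\le\|W_0\|\}$. By (21), $\|W(t)\|^2$ would eventually be negative. Hence $W(t)\to0$.

b) The sequence $(X_k,U_{k+1})$ is stationary and ergodic. Therefore, on one event of probability one, the sample means of the countably many sequences $H_k(v)$, $v\in\mathbb Q^d$, and $M_k(K)$, $K=1,2,\dots$, converge to their expectations.

On this event, each such sequence $\xi_k$ satisfies $\|\sum_{k<n}(\xi_k-E\xi_0)\|\le\delta n+C_\delta$ for every $\delta>0$ and all $n$, with $C_\delta$ finite. The maximum in (16) is then at most $\delta T+\mu C_\delta$, so (16) holds for every $T$. By (5), the lemma applies with $F_k=H_k$, $F=\hat H$, $m_k=M_k(K)$, and $b_n=b(t)=W_0$. Its conclusion is (7).

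c) The three hypotheses give, respectively,

$$G(w)\le L^*\lambda_d\|w\|^2,\qquad G(w)\ge L_*\lambda_1\|w\|^2,\qquad G(w)\ge\theta(BB_x)\lambda_1\|w\|^2,$$

the last for $\|w\|\le B$. Substitute each in (21) and integrate. ∎

## Appendix II

This appendix proves Theorem 2. Besides Doob's $L^2$ maximal inequality, it uses two textbook results.

- *Martingale central limit theorem* (a case of [20, Ch. 7, Th. 1.4]). Let $\zeta_k$ be stationary ergodic martingale differences with finite covariance $\Gamma$. The polygonal path with value $\sqrt\mu\sum_{k<n}\zeta_k$ at time $n\mu$ converges in law in $C[0,T]$ to a Brownian motion with covariance $\Gamma$.
- *Skorokhod coupling* [21, Cor. 6.12]. Let $\zeta_j$ be random elements of a Polish space, and let $\varphi_j$ be measurable maps into another Polish space. If $\varphi_j(\zeta_j)$ converges in law, then there are copies of the $\zeta_j$ on one probability space for which it converges w.p. 1.

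### A. Starting Near the Optimum

Put $V_k=W_k/\sqrt\mu$. Allow $V_0$ to be random and to depend on the data in any way, provided that it is tight as $\mu\to0$. Then

$$V_n=V_0+B^\mu(n\mu)-\mu\sum_{k<n}F_k(V_k),\qquad F_k(v)=\frac{H_k(\sqrt\mu\,v)-H_k(0)}{\sqrt\mu}, \tag{22}$$

where $B^\mu$ is the polygonal path with $B^\mu(n\mu)=-\sqrt\mu\sum_{k<n}f(U_{k+1})X_k$. The maps $F_k$ are monotone. Since $E[f(U_1)]=0$, the path $B^\mu$ converges in law to a Brownian motion $B$ with covariance $\sigma^2R$.

One calculation verifies conditions 1 and 2 in probability. For Borel functions with $|c(x)|\le\|x\|$ and $|s(x)|\le K\|x\|$, and for $\mu\le1$, let

$$\xi_k=\mu^{-1/2}c(X_k)\big[f(U_{k+1}+\sqrt\mu\,s(X_k))-f(U_{k+1})\big].$$

Given the whole input sequence, the $\xi_k$ are independent, with means $\xi_k'=\mu^{-1/2}c(X_k)\,g(\sqrt\mu\,s(X_k))$.

The function $f$ has at most countably many jumps and $U_1$ has a density, so $\sqrt\mu\,\xi_0\to0$ w.p. 1. Also $\sqrt\mu\,|\xi_0|\le2M_0(K)$. Doob's inequality and dominated convergence give

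$$E\max_{n\le N}\Big|\mu\sum_{k<n}(\xi_k-\xi_k')\Big|^2\le4T\mu E[\xi_0^2]\to0.$$

By A4, $|\xi_0'|\le K\|X_0\|^2(L_1K^q\|X_0\|^q+L_2)$. A second use of dominated convergence gives

$$E\Big[\mu\sum_{k<N}|\xi_k'-a\,c(X_k)s(X_k)|\Big]\le T\,E|\xi_0'-a\,c(X_0)s(X_0)|\to0.$$

By the ergodic theorem, $\xi_k$ therefore satisfies (16) in probability, with limit $aE[c(X_0)s(X_0)]$.

Taking $c(x)=x_i$ and $s(x)=v^\top x$ gives condition 1 with $F(v)=aRv$. Taking $c(x)=\|x\|$ and $s(x)=\pm K\|x\|$, and subtracting, gives condition 2 with

$$m_k=\mu^{-1/2}\|X_k\|\big[f(U_{k+1}+\sqrt\mu K\|X_k\|)-f(U_{k+1}-\sqrt\mu K\|X_k\|)\big].$$

Any sequence $\mu\to0$ has a subsequence along which $(V_0,B^\mu)$ converges in law to some $(V(0),B)$. This convergence holds jointly with the convergence to zero of the countably many maxima (16) in conditions 1 and 2. By Skorokhod coupling, all of these limits may be taken to hold w.p. 1. The lemma then applies to (22) path by path. Thus $V_{[t/\mu]}$ converges uniformly on $[0,T]$ to the solution of $V(t)=V(0)+B(t)-aR\int_0^tV(s)\,ds$, namely

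$$V(t)=e^{-aRt}V(0)+\int_0^te^{-aR(t-s)}\,dB(s). \tag{23}$$

The integral is centered Gaussian, with covariance $\int_0^t\sigma^2Re^{-2aRs}\,ds=(I-e^{-2aRt})\Sigma$. When $V_0=0$, the limit law does not depend on the subsequence. This proves part a).

### B. An Arbitrary Starting Point

It suffices to find a constant $C$ such that, for every $n(\mu)$ satisfying (11) and every $r>0$,

$$\limsup_{\mu\to0}P(\|W_n\|>r\sqrt\mu)\le C/r^2. \tag{24}$$

Indeed, $n-N$ also satisfies (11), so by stationarity Part A can be restarted at time $n-N$. Every subsequential limit of $W_n/\sqrt\mu$ then has the law of $V(T)$ in (23), with $P(\|V(0)\|>r)\le C/r^2$. This holds for every $T$, and letting $T\to\infty$ identifies the limit as $\mathcal N(0,\Sigma)$.

To prove (24), put $K=\|W_0\|+1$ and $M_k=M_k(K)$. For the rest of this appendix, let $W_k$ denote the recursion (4) with a projection onto the ball of radius $K$ after each step. Then $\|W_{k+1}-W_k\|\le\mu M_k$, and

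$$\|W_{k+1}\|^2-\|W_k\|^2\le-2\mu W_k^\top H_k(W_k)+\mu^2M_k^2. \tag{25}$$

By (5), the right side is at most $-2\mu W_k^\top H_k(0)+\mu^2M_k^2$. Up to time $n$, the first terms sum to a martingale with second moment $O(n\mu^2)$, and the second terms have total mean $O(n\mu^2)$. Doob's and Markov's inequalities give $P(\max_{k\le n}\|W_k\|<K)\to1$. On that event the projection never acts, so it is enough to prove (24) for the projected recursion.

By A2 and the ergodic theorem, there are $\ell$ and $\kappa$ such that the event

$$\sum_{j=k-\ell}^{k-1}X_jX_j^\top\ge I,\qquad \max_{k-\ell\le j<k}\|X_j\|\le\kappa$$

has probability $p>0$. Let $\rho_k$ be its indicator, with $\rho_k=0$ for $k<\ell$. Put $Q_j=g(W_j^\top X_j)W_j^\top X_j\ge0$. When $\rho_k=1$, with all sums taken over $k-\ell\le j<k$,

$$\begin{aligned}\|W_k\|^2\le\sum_j(W_k^\top X_j)^2&\le2\sum_j(W_j^\top X_j)^2+2\ell\kappa^2\Big(\mu\sum_jM_j\Big)^2\\&\le C_1\sum_j(Q_j+\mu^2M_j^2),\end{aligned} \tag{26}$$

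where $C_1=\max\{2/\theta(K\kappa),\,2\ell^2\kappa^2\}$.

Let $S_k=\sum_{k<j\le n}\rho_j$. Apply the ergodic theorem backward in time to the two-sided stationary extension of the input. It shows that $\max_{0\le k\le n}\{p(n-k)/2-S_k\}$ is bounded in probability, uniformly in $n$. Hence the event $A$ that this maximum is at most $1/\mu$ has $P(A)\to1$. With $\gamma=1/(\ell C_1)$, define the weights

$$\pi_k=1_A\,e^{-\gamma\mu S_k}\le e^{\gamma}e^{-\gamma p\mu(n-k)/2}.$$

They satisfy $\pi_k-\pi_{k-1}\le\gamma\mu\rho_k\pi_k$. For small $\mu$, they also satisfy $\pi_k\le2\pi_j$ when $k-\ell\le j<k$. Each $j$ lies in at most $\ell$ blocks, so (26) gives

$$\sum_{k=1}^n(\pi_k-\pi_{k-1})\|W_k\|^2\le2\mu\sum_{k<n}\pi_k(Q_k+\mu^2M_k^2).$$

The weights depend only on the input. Multiplying (25) by $\pi_k$ and integrating out $U_{k+1}$ therefore gives

$$E\sum_{k<n}\pi_k\big(\|W_{k+1}\|^2-\|W_k\|^2\big)\le E\sum_{k<n}\pi_k(-2\mu Q_k+\mu^2M_k^2).$$

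Take expectations in the first inequality and add it to the second. The left sides telescope and the $Q_k$ cancel. For small $\mu$, this leaves

$$\begin{aligned}E[1_A\|W_n\|^2]&\le K^2E[\pi_0]+2\mu^2\sum_{k<n}E[\pi_kM_k^2]\\&\le e^\gamma K^2e^{-\gamma pn\mu/2}+\frac{4e^\gamma E[M_0^2]}{\gamma p}\,\mu.\end{aligned}$$

The first term is $o(\mu)$ by (11). Markov's inequality and $P(A)\to1$ now give (24). ∎

## Appendix III

This appendix treats momentum and leakage. First, for $|\alpha|<1$, the lemma remains true when its recursion is replaced by

$$w_n=b_n-\mu\sum_{k<n}(1-\alpha^{n-k})F_k(w_k). \tag{27}$$

To see this, take $K$ as in the proof of the lemma, and define recursively

$$b_n'=b_n+\mu\sum_{k<n}\alpha^{n-k}F_k(w_k')\,1_{\{\|w_k'\|\le K\}},\qquad w_n'=b_n'-\mu\sum_{k<n}F_k(w_k').$$

For $n\le N$, one has $\|b_n'-b_n\|\le\mu\max_{k<N}m_k/(1-|\alpha|)\to0$, so the lemma applies to $w_n'$. For small $\mu$, its conclusion forces every indicator up to time $N$ to equal one. Hence $w_n'=w_n$ for $n\le N$.

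Now put $\beta=1/(1-\alpha)$. With $W_{-1}=W_0$, summing (3) gives

$$W_n=W_0-\mu\sum_{k<n}(1-\alpha^{n-k})\,\beta H_k(W_k).$$

This is (27) with the maps $\beta H_k$, whose averaging conditions were verified in Appendix I. The limiting ODE has solution $W(\beta t)$, which proves (12).

If $W_0=0$, then $W_n/\sqrt\mu$ satisfies (27) with the maps $\beta F_k$ from (22) and with

$$b_n=\beta B^\mu(n\mu)+\beta\sqrt\mu\sum_{k<n}\alpha^{n-k}H_k(0).$$

The last term is bounded by a constant times the largest one-step increment of $B^\mu$. Under the coupling of Appendix II-A, that increment tends to zero, because $B^\mu$ converges uniformly to a continuous path. The limit therefore solves $dV=-\beta aRV\,dt+\beta\,dB$. Its covariance tends to $\beta\Sigma$, which is (13).

Finally, the error in leaky LMS obeys $W_{k+1}=W_k-\mu H_k(W_k)$ with

$$H_k(w)=(X_kX_k^\top+\lambda I)w+\eta_k.$$

These maps are monotone. Their mean is $(R+\lambda I)w$, since $E[\eta_0]=0$. On the ball of radius $K$, they are bounded by the integrable stationary ergodic sequence $K(\|X_k\|^2+\lambda)+\|\eta_k\|$. The proof of Theorem 1b) thus applies and gives (14).

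After rescaling as in (22), the maps are $F_k(v)=(X_kX_k^\top+\lambda I)v$. They satisfy conditions 1 and 2 by the ergodic theorem. Under the stated hypothesis on $\{\eta_k\}$, the coupling of Appendix II-A gives the limit $dV=-(R+\lambda I)V\,dt+dB$, where $B$ has covariance $R_B$. The covariance of $V(t)$ tends to (15). ∎
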